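# Relaxation Parameters Alone Make the Iteration for $AXB=C$, $DXE\ge F$ Polylogarithmic in the Condition Number in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Ma proved convergence of an iteration for a solvable matrix equation $AXB=C$ under the entrywise constraint $DXE\ge F$. It can need order $H^2$ steps per digit, where $H$ is a Hoffman constant, and no predetermined relaxation parameters reduce this below order $H$. We give an adaptive rule for these parameters, based only on norms of projected residuals, that reaches relative accuracy $\varepsilon$ in $(cd\log 2H)^{19d}\log(2/\varepsilon)$ steps of exact arithmetic. Here $c$ is an absolute constant and $d$ is the dimension of $\{DXE: AXB=0\}$. The inequality may be inconsistent or degenerate. In fixed dimension the same rule makes gradient descent polylogarithmic in $1/\varepsilon$ on every convex function with a 1-Lipschitz gradient and a minimizer. The constants are large, and the result is theoretical.

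## 1. Introduction

We study the problem
$$AXB=C,\qquad DXE\ge F. \tag{1}$$
Here $X\in\mathbb R^{m\times n}$ is unknown, $F\in\mathbb R^{p\times q}$, the other real matrices have compatible sizes, and the inequality is entrywise. We assume that $AXB=C$ is solvable. If the inequality cannot be met, the aim is to minimize its violation in the Frobenius norm.

Following Peng, Wang, and Peng [2], Huang and Ma [1] solve (1) by repeated least squares corrections with one fixed operator. Their main result [1, Theorem 10] states that the violations $Y_k$ converge to the smallest violation $Y^*$. In vector form the method is the fixed matrix iteration of Dax [3, 4], an instance of alternating projections.

The known rates depend on the Hoffman constant $H$ [5]. The iteration needs $O(H^2)$ steps per digit [6, 7]. Restarting the silver step size schedule of Altschuler and Parrilo [8] lowers this to $O(H^{1.58})$, and restarted momentum lowers it to $O(H)$ [7]. Adaptive extrapolation along the correction has also been studied [9], although for two subspaces the greedy choice has the same worst-case rate as the best constant parameter [10]. For semidefinite constraints, the general rates for alternating projections are sublinear [11].

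Much faster convergence through step sizes alone is known under structural assumptions. Kelner et al. [12] obtain polylogarithmic dependence on the condition number for sums of a fixed number of well-conditioned functions of orthogonal variables. Davis, Drusvyatskiy, and Jiang [13] obtain local, nearly linear convergence for sufficiently smooth functions with fourth-order growth. Both interleave long steps with short ones, as do explicit integrators for stiff equations [14, 15], and we borrow this idea. Their assumptions do not cover (1), where the stiff directions change with the set of violated constraints.

We show that no such structure is needed. We multiply each correction of [1] by a positive scalar and change nothing else. There is no momentum, line search, rejected step, or additional matrix. With $d=\dim\{DXE:AXB=0\}$, Theorem 9 gives two bounds.

* The relative error in $Y_k$ stays below $\varepsilon$ after $(cd\log 2H)^{19d}\log(2/\varepsilon)$ steps. This is $H^{o(1)}$ steps per digit whenever $d=o(\log H/\log\log H)$.
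* An error of $\varepsilon$ times the initial distance to the solution set is reached within $(cd\log(2/\varepsilon))^{19d}$ steps, whatever $H$ is. This also holds for semidefinite and other conic constraints when the smallest violation is attained.

We know of no earlier relaxation rule whose bound is subpolynomial in $H$ on all problems of a given dimension. The main new step is Lemma 7: nested repairs of long steps move in pairwise almost nonacute directions, so they can be nested only $O(d)$ deep.

The improvement concerns this iteration. Cutting-plane and interior-point methods, which update a matrix or a localization set, have bounds polynomial in the size of the problem. Also, the earlier estimates above remain better when $d$ is large compared with $\log H$.

We write $A^+$ for the Moore–Penrose inverse, $[\cdot]_+$ for the entrywise positive part, and $\|\cdot\|$ for the Frobenius or Euclidean norm. Logarithms are to base 2, and $c$ denotes absolute constants.

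Section 2 reduces the iteration to gradient descent, and Section 3 collects estimates for the gradient flow. Section 4 contains the method and its analysis. Section 5 shows by an example that adaptivity is necessary, and Section 6 concludes.

## 2. Transforming the Problem

Put
$$\mathcal L(G)=D(G-A^+AGBB^+)E,\qquad \widetilde F=F-DA^+CB^+E .$$
The solutions of $AXB=C$ are the matrices $X(G)=A^+CB^++G-A^+AGBB^+$ [1, Lemma 1], and $F-DX(G)E=\widetilde F-\mathcal L(G)$. The range of $\mathcal L$ is $\mathcal S=\{DXE:AXB=0\}$. Let $P$ be the orthogonal projector onto $\mathcal S$, and assume $d=\dim\mathcal S\ge1$.

Given $G_k$, set $U_k=\mathcal L(G_k)$, $Y_k=[\widetilde F-U_k]_+$, and $Z_k=[U_k-\widetilde F]_+$. We consider the iteration
$$W_k\in\operatorname*{argmin}_W\|\mathcal L(W)-Y_k\|,\qquad G_{k+1}=G_k+\omega_kW_k . \tag{2}$$
Algorithm 8 of [1] is the case $\omega_k\equiv1$.

On $\mathcal S$ define
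$$f(U)=\tfrac12\|[\widetilde F-U]_+\|^2,\qquad g(U)=\nabla f(U)=-P[\widetilde F-U]_+ . \tag{3}$$
The function $f$ is convex and $g$ is 1-Lipschitz. Since $\mathcal L(W_k)=PY_k$, iteration (2) reads $U_{k+1}=U_k-\omega_kg(U_k)$.

The cone $\mathcal S-\mathbb R_+^{p\times q}$ is polyhedral, hence closed, so the set $\Omega$ of minimizers of $f$ is nonempty. Hoffman's theorem [5] gives a least constant $H\ge1$, depending only on $\mathcal S$, such that
$$\operatorname{dist}\bigl(U,\{V\in\mathcal S:V\ge F'\}\bigr)\le H\|[F'-U]_+\|$$
for all $U\in\mathcal S$ and all $F'$ for which the set is nonempty.

**Lemma 1.** *The matrix $Y^*=[\widetilde F-U^*]_+$ is the same for all $U^*\in\Omega$. For $U\in\mathcal S$ and $Y=[\widetilde F-U]_+$,*
$$\|Y-Y^*\|^2\le 2\bigl(f(U)-\min f\bigr), \tag{4}$$
$$\operatorname{dist}(U,\Omega)\le H^2\|g(U)\|. \tag{5}$$

*Proof.* Write $Y=\widetilde F-U+Z$ and $Y^*=\widetilde F-U^*+Z^*$. Then $Z\ge0$, $\langle Y^*,Z^*\rangle=0$, and $PY^*=0$. Hence $\langle Y^*,Y-Y^*\rangle=\langle Y^*,Z\rangle\ge0$. This gives (4) and the uniqueness of $Y^*$.

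It follows that $\Omega=\{V\in\mathcal S:V\ge\widetilde F-Y^*\}$. Since $\widetilde F-U\le Y$, Hoffman's bound gives $\operatorname{dist}(U,\Omega)\le H\|Y-Y^*\|$. Take $U^*\in\Omega$ nearest to $U$. Firm nonexpansiveness of $[\cdot]_+$ yields
$$\|Y-Y^*\|^2\le\langle Y-Y^*,U^*-U\rangle=\langle g(U),U-U^*\rangle\le\|g(U)\|\operatorname{dist}(U,\Omega).$$
The last two inequalities give (5). □

With $Q^*=U^*-Z^*$ we have $\langle Q^*,Y^*\rangle=0$, and $\widetilde F=Q^*+Y^*$ is the polar decomposition used in [1].

## 3. The Gradient Flow of the Problem

From here through Theorem 8, $f$ is any convex function on a $d$-dimensional Euclidean space whose gradient $g$ is 1-Lipschitz. Let $u_y$ be the solution of $\dot u=-g(u)$ with $u(0)=y$. The flow is used only in the analysis. The following estimates are of a standard kind (see [16]), and we include their proofs.

**Lemma 2.**

(i) *The speed $\|g(u_y(t))\|$ is nonincreasing and is at least $e^{-t}\|g(y)\|$.*

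(ii) *For every $z$ and $t>0$,*
$$\|g(u_y(t))\|^2\le\|g(z)\|^2+\|y-z\|^2/t^2. \tag{6}$$

(iii) *Let $x_{k+1}=x_k-\omega_kg(x_k)$ with $\omega_k>0$, and let $t_k=\sum_{j<k}\omega_j$. If $\Gamma_j\ge\max\{\|g(x_j)\|,\|g(z)\|\}$, then*
$$\|x_k-u_z(t_k)\|^2\le\|x_0-z\|^2+2\sum_{j<k}\omega_j^2\Gamma_j^2. \tag{7}$$

*Proof.* (i) Monotonicity of $g$ makes $\|u_y(t+s)-u_y(t)\|$ nonincreasing in $t$. Divide by $s$ and let $s\downarrow0$. The speed $\sigma$ is Lipschitz with $|\dot\sigma|\le\|\dot u_y\|=\sigma$ almost everywhere, which gives the lower bound.

(ii) Write $u=u_y$. For $s\le t$, convexity and (i) give
$$\frac{d}{ds}\Bigl[\tfrac12\|u(s)-z\|^2+s\bigl(f(u(s))-f(z)\bigr)\Bigr]\le-s\|g(u(t))\|^2 .$$
Integrate over $[0,t]$ and use
$$t\bigl(f(z)-f(u(t))\bigr)\le t\|g(z)\|\,\|u(t)-z\|\le\tfrac12t^2\|g(z)\|^2+\tfrac12\|u(t)-z\|^2 .$$

(iii) On $[t_j,t_{j+1}]$ put $\bar x(t)=x_j-(t-t_j)g(x_j)$. By monotonicity,
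$$\frac d{dt}\|\bar x-u_z\|^2\le2(t-t_j)\langle g(x_j)-g(u_z),g(x_j)\rangle\le4(t-t_j)\Gamma_j^2 .$$
Integrate and sum over $j$. □

For $g(y)\ne0$ define
$$\tau(y)=\inf\{t:\|g(u_y(t))\|\le\|g(y)\|/4\},$$
which may be infinite. Part (i) gives $\tau(y)\ge\ln4>1$.

## 4. Iterative Method and Convergence Analysis

A *step of size $\omega$* replaces the current point $x$ by $x-\omega g(x)$. For problem (1) this is one iteration (2), and $\|g\|=\|\mathcal L(W_k)\|$. The *time* taken by a sequence of steps is the sum of their sizes.

For an integer $N\ge1$ put
$$K=1200\,d,\qquad b=10^4NK^2 .$$
In the following recursive procedure the point $x$ is shared by all calls, while $\eta$, $i$, and $T$ are local. Time includes the steps of recursive calls. No step is ever undone.

**Algorithm 3** (procedure $\mathrm{Halve}_N$).

*Step 0.* Set $\eta=\|g(x)\|$, the *level* of the call, and set $i=0$.

*Step 1 (sweep $i$).* Let $T$ run through the list
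$$\underbrace{2^i/b,\ \dots,\ 2^i/b}_{b\text{ terms}},\quad \underbrace{2^{i-1}/b,\ 2^{i-2}/b,\ \dots,\ 1/b}_{i\text{ terms}} .$$
For each $T$, perform a *block of length $T$*: repeat the following *move* until the time spent in the block is at least $T$.

> Take one step of size $T/b^2$. Then, while $\|g(x)\|>K\eta$, call $\mathrm{Halve}_N$.

*Step 2.* If $\|g(x)\|\le\eta/2$, return *success*. Otherwise, if $i=N$, return *failure*. Otherwise increase $i$ by one and go to Step 1.

**Algorithm 4** (the relaxed iteration).

*Step 0.* Choose a starting point and set $N=1$.

*Step 1.* If $g(x)=0$, stop and regard the sequence as constant from then on. Otherwise call $\mathrm{Halve}_N$.

*Step 2.* If that call failed, increase $N$ by one. Go to Step 1.

The calls made directly by a call are its *children*. A call of level $\eta$ takes its own steps only at points where $\|g\|\le K\eta$. We give such a step, of size $\omega$, the *charge* $(\omega K\eta)^2$. The charge of a block, sweep, or call is the sum over all its steps, including those of descendants.

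Descendants have levels above $\eta$. Therefore, within a call of level $\eta$, inequality (7) applies to every $z$ with $\|g(z)\|\le K\eta$, and its last term is twice the charge.

**Lemma 5.** *Let a call of $\mathrm{Halve}_N$ start at $y$ with level $\eta>0$. Put $\tau=\tau(y)$, $h=\min\{N,\lceil\log\tau\rceil\}$, and $\rho_T=2K\eta T/b$.*

(a) *The call returns after sweep $h$ at the latest, at a point where $\|g\|\le1.02\eta$. It succeeds if $\tau\le2^N$.*

(b) *Sweeps $0,\dots,i$ together take time at most $6\cdot2^i$ and have charge at most $4^{i+1}K^2\eta^2/b^3$.*

(c) *Each move has at most $N$ children, and sweeps $0$ and $1$ have none. A child that starts at $y'$ with level $\eta'$, in a block of length $T$, satisfies $\eta'\tau(y')\le12\rho_T$.*

*Proof.* Fix $N$ and use strong induction on $h$. We examine the sweeps $i\le h$.

*One block.* Let a block of length $T$ in sweep $i$ start at $x$. Suppose that it has a *companion*, meaning a point $z$ with
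$$\|x-z\|\le2\rho_T,\qquad\|g(z)\|\le2\eta. \tag{8}$$
The block has at most $b^2$ moves, and the first step of each has charge $\chi=(K\eta T/b^2)^2$. We claim that each child in the block

* satisfies the inequality in (c),
* succeeds,
* takes time at most $288T/b$, and
* has charge at most $\chi/N$.

Consider a child, and assume the claim for the earlier children in the block. After the first step of a move,
$$\|g\|\le(1+T/b^2)K\eta\le2^NK\eta .$$
A successful child at least halves $\|g\|$, so no move so far has more than $N$ children. The charge accumulated in the block is therefore at most $2b^2\chi=\rho_T^2/2$.

By (7), some point $z'$ on the flow from $z$ satisfies $\|y'-z'\|^2\le5\rho_T^2$. Also $\|g(z')\|\le2\eta\le\eta'/8$. Apply (6) with $t=12\rho_T/\eta'$. Since $1/64+5/144<1/16$, we obtain
$$\tau':=\tau(y')\le12\rho_T/\eta'\le24T/b\le2^{i-1}.$$
As $\tau'>1$, this forces $i\ge2$. Moreover, $h'=\lceil\log\tau'\rceil\le i-1<h$, so the induction hypothesis applies and the child succeeds. Because $2^{h'}<2\tau'$, its time is at most $12\tau'\le288T/b$. Its charge is at most
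$$\frac{16K^2(\eta'\tau')^2}{b^3}\le\frac{2304K^2\rho_T^2}{b^3}=\frac{9216K^2}{b}\,\chi\le\frac\chi N .$$
This proves the claim, and with it (c) for this block.

Each move takes time at most $T/b^2+288NT/b\le T$. Thus the block takes time between $T$ and $2T$, and its charge is at most $\rho_T^2/2$.

*Existence of companions.* The first block has companion $y$. Suppose that a block of length $T$ starts at $x$, has companion $z$, takes time $t$, and ends at $x^+$. Put $z^+=u_x(t)$. Inequalities (7) and (6) give
$$\|x^+-z^+\|\le\rho_T,\qquad\|g(z^+)\|^2\le\|g(z)\|^2+16K^2\eta^2/b^2. \tag{9}$$
A call has at most $(N+1)(b+N)\le4Nb$ blocks. The increments in (9) therefore total at most $64NK^2\eta^2/b\le\eta^2/100$, and $\|g(z^+)\|\le1.01\eta$ throughout. The next block has length at least $T/2$, so $z^+$ is a companion for it.

Every sweep ends with a block of length $1/b$. At the end of a sweep we thus have
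$$\|g(x^+)\|\le\|g(z^+)\|+\rho_{1/b}\le\|g(z^+)\|+\eta/100\le1.02\eta. \tag{10}$$

*Proof of (b).* Over the blocks of sweep $j$ we have $\sum T\le\frac32 2^j$ and $\sum T^2\le\frac32 4^j/b$. Summing the bounds $2T$ and $\rho_T^2/2$ over all sweeps $j\le i$ gives (b).

*Proof of (a).* If $\tau>2^N$, then $h=N$ and Step 2 ends the call. Let $\tau\le2^N$, and suppose that sweep $h$ is reached. Note that $h\ge1$.

The block of length $T=2^{h-1}/b$ in this sweep starts at a point $x$, at a time $t\ge2^h\ge\tau$ after the start of the call. Hence $\|g(u_y(t))\|\le\eta/4$. By (b) and (7),
$$\|x-u_y(t)\|^2\le32K^2\eta^2T^2/b\le\eta^2T^2/100 .$$
Apply (6) with comparison point $u_y(t)$. The point $z^+$ of this block satisfies $\|g(z^+)\|^2\le(1/16+1/100)\eta^2$. By (9), the remaining blocks add at most $\eta^2/100$. The last point $z^+$ of the sweep therefore has $\|g(z^+)\|\le0.3\eta$, and (10) shows that the call succeeds. □

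We record two consequences. Suppose that the call reaches sweep $i$, and put $\ell=2^i\eta$. Since $i\le h$, we have $\tau>2^{i-1}$, so
$$\ell<2\eta\tau,\qquad\|g(u_y(s))\|\ge\eta/4\quad(0\le s\le2^{i-1}). \tag{11}$$
By (b), the charge up to the end of sweep $i$ is at most $\ell^2/(2b^2)$. So every iterate $x$ up to that moment, reached at time $t$ after the start of the call, satisfies
$$\eta t\le6\ell,\qquad\|x-u_y(t)\|\le\ell/b. \tag{12}$$

Individual steps may increase $f$, but complete calls do not.

**Lemma 6.** *If a call starts at $y$, takes time $t$, and ends at $y^+$, then for every $z$*
$$\|y^+-z\|^2+2t\bigl(f(y^+)-f(z)\bigr)\le\|y-z\|^2. \tag{13}$$
*In particular, a call increases neither $f$ nor the distance to any minimizer.*

*Proof.* Let $i$ be the last sweep, $\ell=2^i\eta$, and $u=u_y$. Let the steps, including those of descendants, have sizes $\omega_k$ and start at points $x_k$ at times $t_k$. Expanding the squares, and using convexity and the bound on the charge, gives
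$$\|y^+-z\|^2\le\|y-z\|^2-2\sum_k\omega_k\bigl(f(x_k)-f(z)\bigr)+\ell^2/b^2 .$$
It therefore suffices to show that $\sum_k\omega_k(f(x_k)-f(y^+))\ge\ell^2/b^2$.

Convexity, (12), and Lemma 5(a) give
$$f(x_k)\ge f(u(t_k))-\eta\ell/b,\qquad f(y^+)\le f(u(t))+2\eta\ell/b .$$
The function $f(u(s))$ is nonincreasing, and $t\ge2^i$. Using (11) and (12), we get
$$\begin{aligned}
\sum_k\omega_k\bigl(f(x_k)-f(y^+)\bigr)&\ge\int_0^t\bigl(f(u(s))-f(u(t))\bigr)\,ds-\frac{18\ell^2}{b}\\
&=\int_0^ts\|g(u(s))\|^2ds-\frac{18\ell^2}b\ \ge\ \frac{\ell^2}{128}-\frac{18\ell^2}b\ \ge\ \frac{\ell^2}{b^2}.
\end{aligned}$$
For the last assertion, take $z=y$ or take $z$ to be a minimizer. □

The next lemma is the only place where the dimension matters. Packing arguments on the sphere are familiar from length bounds for steepest descent curves [17]. The final count below is the degree-two case of the polynomial method for spherical codes [18].

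**Lemma 7.** *At most $3d$ calls are in progress at any moment. A call of $\mathrm{Halve}_N$, including its descendants, takes at most $(2\cdot10^5\,dN)^{18d}$ steps.*

*Proof.* Suppose that a call starts at $x$ and has $J\ge1$ ancestors, numbered $1,\dots,J$ from the outermost. Let ancestor $j$ have starting point $y_j$, level $\eta_j$, current sweep $i_j$, and elapsed time $t_j$. Put
$$u_j=u_{y_j},\qquad\ell_j=2^{i_j}\eta_j,\qquad v_j=y_j-u_j(t_j)=\int_0^{t_j}g(u_j(s))\,ds .$$
By Lemma 5(c), $i_j\ge2$. Sweep $i_j-1$ is complete, so $t_j\ge2^{i_j-1}$. Convexity and (11) give
$$\eta_j\|v_j\|\ge f(y_j)-f(u_j(t_j))\ge2^{i_j-1}\eta_j^2/16 .$$
Hence
$$\|v_j\|\ge\ell_j/32. \tag{14}$$

The current block of ancestor $j$ has length at most $2^{i_j}/b$. For $j<J$, (11) and Lemma 5(c) therefore give
$$\ell_{j+1}<2\eta_{j+1}\tau(y_{j+1})\le48K\ell_j/b^2\le\ell_j/b .$$
We also have $\eta_{j+1}>K\eta_j$.

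Fix $j<l\le J$ and $0\le s\le t_l$, and put $w=y_j-u_l(s)$. Applying (12) to both calls at the common point $x$ gives
$$\|w-v_j\|=\|u_l(s)-u_j(t_j)\|\le6\ell_l+\frac{\ell_l}b+\frac{\ell_j}b\le\frac{8\ell_j}b\le\frac{256}b\|v_j\| .$$
Monotonicity of $g$ gives $\langle g(u_l(s))-g(y_j),w\rangle\le0$. Consequently
$$\langle g(u_l(s)),v_j\rangle\le\eta_j\|v_j\|+2\eta_l\|v_j-w\|\le\Bigl(\frac1K+\frac{512}b\Bigr)\eta_l\|v_j\|\le\frac{2\eta_l}K\|v_j\| .$$
Integrate over $s$. By (12) and (14), $\eta_lt_l\le192\|v_l\|$, so
$$\gamma_{jl}:=\frac{\langle v_j,v_l\rangle}{\|v_j\|\,\|v_l\|}\le\frac{384}K\le\xi:=\frac1{3d}.$$

The Gram matrix $(\gamma_{jl})$ is positive semidefinite, with trace $J$ and rank at most $d$. Thus $\sum\gamma_{jl}\ge0$ and $\sum\gamma_{jl}^2\ge J^2/d$. The off-diagonal terms of the following sum are nonpositive, and so
$$\frac{2J^2}{3d}\le\sum_{j,l}(\gamma_{jl}+1)(\gamma_{jl}-\xi)\le2J(1-\xi)<2J .$$
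Hence $J<3d$, which is the first assertion.

A call has at most $4Nb^3$ moves. It therefore has at most $M=4N^2b^3$ steps of its own and at most $M$ children. The total number of steps is at most $M+\dots+M^{3d}\le(2M)^{3d}$. Finally, $2M\le(2\cdot10^5dN)^6$. □

We can now bound the whole run.

**Theorem 8.** *Let $f$ be convex and bounded below on a $d$-dimensional Euclidean space, with 1-Lipschitz gradient $g$ and set of minimizers $\Omega$. Let $x_k$ be the iterates of Algorithm 4, and let $y_\nu$ be the iterate at the end of its $\nu$th outermost call.*

(a) *The point $y_\nu$ is reached within $(cd\nu)^{19d}$ steps, and*
$$\|g(y_\nu)\|\le5\cdot2^{-\nu/4}\sqrt{f(x_0)-\inf f}.$$
*If $\Omega\ne\emptyset$ and $R=\operatorname{dist}(x_0,\Omega)$, then $f(y_\nu)-\min f\le2^{-\nu/4}R^2$.*

(b) *Suppose that $\Omega\neq\emptyset$ and $\operatorname{dist}(x,\Omega)\le\kappa\|g(x)\|$ for all $x$, where $\kappa\ge1$. Then $x_k$ converges to some $x^*\in\Omega$. For $0<\varepsilon<1$,*
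$$\|x_k-x^*\|\le\varepsilon\|g(x_0)\|\qquad\text{for all }k\ge(cd\log2\kappa)^{19d}\log(2/\varepsilon).$$

*Proof.* (a) The first $\nu$ outermost calls have $N\le\nu$, so Lemma 7 gives the step count. Suppose that $\phi$ of them fail. The failing calls have parameters $N=1,\dots,\phi$, and Lemma 5(a) gives
$$\|g(y_\nu)\|\le1.02^\phi\,2^{-(\nu-\phi)}\|g(x_0)\|. \tag{15}$$
Put $\delta=f(x_0)-\inf f$.

If $\phi\le\nu/2$, then $\|g(y_\nu)\|\le2^{-\nu/4}\|g(x_0)\|$. Smoothness gives $\|g(x_0)\|\le\sqrt{2\delta}$. When $\Omega\ne\emptyset$ it also gives $\|g(x_0)\|\le R$, while convexity and Lemma 6 give $f(y_\nu)-\min f\le R\|g(y_\nu)\|$. Both claims follow.

If $\phi>\nu/2$, let the last failing call start at $y$ with level $\eta$. By Lemma 5(a), $\tau(y)>2^\phi$, so the flow from $y$ decreases $f$ by at least $2^\phi\eta^2/16$. Since $f(y)\le f(x_0)$, we get $\eta\le4\cdot2^{-\phi/2}\sqrt\delta$. The later calls succeed, so $\|g(y_\nu)\|\le1.02\eta$, which proves the first claim. The failing call takes time at least $2^\phi$. When $\Omega\ne\emptyset$, Lemma 6 therefore gives $f(y_\nu)-\min f\le2^{-\phi-1}R^2$.

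(b) Inequality (6), with $z$ a nearest minimizer, gives $\tau(y)\le4\kappa$ for every $y\notin\Omega$. A failure therefore requires $2^N<4\kappa$. Hence $2^\phi<4\kappa$, and $N\le\log8\kappa$ throughout. By (15),
$$\|g(y_\nu)\|\le16\kappa^22^{-\nu}\|g(x_0)\| .$$
By (11) and (12), all iterates of the call starting at $y_\nu$ lie within distance $7\ell\le56\kappa\|g(y_\nu)\|$ of $y_\nu$. These distances are summable, so $x_k$ converges to a point $x^*$, and $g(x^*)=0$. Every iterate from $y_\nu$ onward satisfies
$$\|x_k-x^*\|\le3\cdot56\cdot16\,\kappa^32^{-\nu}\|g(x_0)\|\le2^{12-\nu}\kappa^3\|g(x_0)\| .$$
Take $\nu=\lceil\log(2^{12}\kappa^3/\varepsilon)\rceil$, and apply Lemma 7 with $N\le\log8\kappa$ to each of the first $\nu$ calls. □

Our main result is the following strengthening of [1, Theorem 10].

**Theorem 9.** *Assume that $AXB=C$ is solvable and $d\ge1$. Run iteration (2) in exact arithmetic from any $G_0$, with the parameters $\omega_k$ supplied by Algorithm 4 for the function (3). Let $\widetilde F=Q^*+Y^*$ be the polar decomposition, and let $0<\varepsilon<1$.*

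(a) *The sequence $U_k$ converges to some $U^*\in\Omega$, and*
$$\|U_k-Z_k-Q^*\|=\|Y_k-Y^*\|\le\|U_k-U^*\|\le\varepsilon\|Y_0-Y^*\|$$
*for all $k\ge(cd\log2H)^{19d}\log(2/\varepsilon)$. If each $W_k$ has minimum norm, then $X(G_k)$ converges to a solution of $AXB=C$ with smallest violation. This limit solves (1) whenever (1) is solvable.*

(b) *For some $k\le(cd\log(2/\varepsilon))^{19d}$,*
$$\|PY_k\|\le\varepsilon\|Y_0\|\qquad\text{and}\qquad\|Y_k-Y^*\|\le\varepsilon\operatorname{dist}(U_0,\Omega).$$

(c) *Replace the inequality in (1) by $DXE-F\in\mathcal C$, where $\mathcal C$ is a closed convex cone. In the definitions of $Y_k$, $Y^*$, and $f$, replace $[\cdot]_+$ by the projection onto the dual cone. Then the first estimate in (b) still holds, and so does the second if $f$ attains its minimum.*

*Proof.* (a) By (5), Theorem 8(b) applies with $\kappa=H^2$. We have
$$\|g(U_0)\|=\|P(Y_0-Y^*)\|\le\|Y_0-Y^*\|.$$
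The map $[\cdot]_+$ is nonexpansive and $U_k-Z_k=\widetilde F-Y_k$, which gives the stated estimates. Minimum norm corrections satisfy $G_k=G_0+\mathcal L^+(U_k-U_0)$. Hence $X(G_k)$ converges, and its limit has violation $Y^*$.

(b) Apply Theorem 8(a) with $\nu=\lceil8\log(4/\varepsilon)\rceil$. Use $f(U_0)-\inf f\le\frac12\|Y_0\|^2$ for the first estimate and (4) for the second.

(c) Now $f(U)=\frac12\operatorname{dist}(U-\widetilde F,\mathcal C)^2$. It is convex, and its gradient $-PY$ is 1-Lipschitz. Moreau's decomposition gives $Y=\widetilde F-U+Z$ with $Z\in\mathcal C$ and $\langle Y,Z\rangle=0$. When a minimizer exists, the proof of (4) is therefore unchanged. The proof of (b) uses nothing else. □

## 5. An Example

The following example shows that parameters fixed in advance cannot give the bound of Theorem 9(a), even when $d=1$. The argument is the classical one with Chebyshev polynomials.

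**Example 10.** Let $X$ be a scalar, and take $A=C=0$, $B=E=1$, $G_0=1$, and
$$D=\bigl(\alpha,\,-\alpha,\,\sqrt{1-2\alpha^2}\bigr)^T,\qquad F=(0,\,0,\,-\theta)^T,\qquad0<\alpha\le1/\sqrt3,\quad\theta>0 .$$
Then $d=1$, $H=1/\alpha$, and $Y^*=0$.

Fix $\omega_0,\dots,\omega_{k-1}$. For large $\theta$ the third inequality holds throughout the first $k$ steps. Then $W_j=-\alpha^2G_j$, and
$$\|Y_k\|=|\pi(\alpha^2)|\,\|Y_0\|,\qquad\pi(\lambda)=\prod_{j<k}(1-\omega_j\lambda).$$
For the method of [1] the factor is $(1-H^{-2})^k$, so halving the error takes order $H^2$ steps.

Now let $H_0\ge3$, and let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. Every polynomial $\pi$ of degree at most $k$ with $\pi(0)=1$ satisfies
$$\max_{H_0^{-2}\le\lambda\le1/3}|\pi(\lambda)|\ge\mathsf T_k\!\left(\frac{1+3H_0^{-2}}{1-3H_0^{-2}}\right)^{-1}\ge\frac1{\cosh(5k/H_0)} .$$
The right side exceeds $1/2$ when $k\le H_0/5$. Thus a predetermined schedule needs more than $H_0/5$ steps to halve the error on all these problems with $H\le H_0$. The same holds for momentum with predetermined coefficients, which also produces such a polynomial.

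By Theorem 9(a), Algorithm 4 halves the error on each of these problems in $O(\log^{19}H_0)$ steps.

## 6. Conclusion

With adaptively chosen scalar relaxation parameters, the iteration of Huang and Ma needs, in each fixed dimension, a number of steps per digit that is polylogarithmic in the Hoffman constant. The rule uses only the norms $\|\mathcal L(W_k)\|$ and stores $O(d)$ scalars. It requires neither consistency of the inequality nor nondegeneracy.

The constants were chosen to keep the proofs short and are far too large for computation. We do not know whether the exponent of the logarithm must grow with $d$.
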